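# Multistage Stochastic Survivable Network Design with Low Connectivity: A Constant Factor for Any Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider survivable network design on an explicitly given scenario tree. At each node, all edge costs are multiplied by a common price factor, which may rise or fall arbitrarily from stage to stage. For networks in which every pair of vertices requires one or two edge-disjoint paths, we give a randomized polynomial-time approximation algorithm whose ratio is an absolute constant. The ratio holds against the undirected cut relaxation and does not depend on the number of stages, the number of scenarios, or the prices. The same constant holds for requirements in $\{\lambda,\lambda+1\}$, for every odd $\lambda$. The main tool is an online rounding for weighted tree augmentation whose expected cost in each single step is proportional to the fractional cost of that step. For requirements in $\{0,1,2\}$ on $n$ vertices it yields the ratio $O(\log n\log\log n)$.

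## 1 Introduction

*Motivation.* Ljubić, Mutzel, and Zey [11] study the design of a survivable network in two stages. Some edges are installed while the connectivity requirements are uncertain, and the others are bought once a scenario has been revealed. They strengthen the undirected cut model by orientations, observe very small integrality gaps in experiments with requirements at most two, and suggest that their formulations may be useful for approximation.

Real networks are extended many times, and new information arrives between any two extensions. A planner would therefore like to know whether the cut model remains a good guide when the horizon is long. We study this question for the low-connectivity model of Grötschel, Monma, and Stoer [6], in which all offices must be connected and the important ones must survive the failure of any edge. Which offices are important is learned over time.

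Rounding each stage separately loses a factor equal to the number of stages, because the relaxation may cover a cut by many small contributions from different stages. Waiting until these contributions add up does not help, since the price may have grown by then.

*Previous work.* Jain [10] rounds the deterministic cut relaxation within a factor of two. Gupta, Krishnaswamy, and Ravi [7] give polylogarithmic algorithms for online and two-stage problems with bounded requirements, and constant factors for certain two-stage metric problems.

For $L$ stages, Gupta, Pál, Ravi, and Sinha [8] obtain the ratio $O(L)$ for Steiner trees. Swamy and Shmoys [14] lose a factor $L$ for covering problems. Byrka and Srinivasan [2] remove this dependence for vertex cover and set cover, obtaining the ratios $2$ and $O(\log n)$, respectively. Applied to our problem, these covering techniques give $O(L)$ or $O(\log n)$. We know of no better earlier bound for arbitrary prices.

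Online augmentation has competitive ratio $\Theta(\log n)$, both for trees [13] and for higher connectivity [5]. Closest to our method is the online rounding of Hathcock, Subramanian, Umboh, and Zlatin [9]. It bounds the probability that a link has been bought by a multiple of its current fractional value. A cumulative bound of this kind suffices if prices never rise. It does not suffice under inflation, because it allows an expensive late purchase to be charged to a cheap early fractional investment.

*Our Contribution.* We assume an explicit scenario tree and proportional prices, and we prove three results.

- If all pairs require $\lambda$ or $\lambda+1$ edge-disjoint paths and $\lambda$ is odd, the multistage cut relaxation can be rounded with constant loss (Theorem 1). The case $\lambda=1$ is the low-connectivity model above. Multistage weighted tree augmentation is a special case.
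- A growing fractional solution of weighted tree augmentation can be rounded online so that every step pays, in expectation, a constant multiple of its own fractional increment (Theorem 2).
- If requirements lie in $\{0,1,2\}$, so that vertices may be left unconnected, the loss is $O(\log n\log\log n)$ (Theorem 3).

All solutions meet the requirements exactly, with probability one. We make no attempt to optimize the constant.

We use two standard preparations: links are split into vertical paths (cf. [4]), and these paths are grouped by cost and aligned, as in work on parking permits and online tree augmentation [12, 13]. The new part is the rounding in Section 4. One of its two rules guarantees coverage, but lets an expensive increment trigger purchases of older cheap links. The other rule makes the cheap links pay in advance, so that few of them can still be triggered.

## 2 ILP model

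**Problem Definition.** Let $G=(V,E)$ be an undirected graph with $n$ vertices and rational costs $c_e\ge0$. A finite rooted *scenario tree* is part of the input. Each of its nodes $s$ has a probability $p_s$ of being reached, a price factor $\sigma_s\ge0$, and a symmetric requirement matrix $\mathbf r^s$. We write $s'\preceq s$ if $s'$ lies on the path from the root to $s$.

A solution buys an edge set $E^s$ at each node. For all $s$ and $i\ne j$, the set $\bigcup_{s'\preceq s}E^{s'}$ must contain $r^s_{ij}$ edge-disjoint paths between $i$ and $j$. The cost of the solution is $\sum_s p_s\sigma_s c(E^s)$. We consider only feasible instances.

An instance has *level $\lambda$* if each matrix $\mathbf r^s$ is either zero or has all its off-diagonal entries in $\{\lambda,\lambda+1\}$. The requirements of different nodes may be correlated in any way.

### 2.1 Undirected model

For $y\in\mathbb R^E$ let $c(y)=\sum_e c_ey_e$, and let $X^s=\sum_{s'\preceq s}x^{s'}$. The deterministic equivalent is

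$$(MUD)\quad \min\ \sum\nolimits_s p_s\sigma_s\,c(x^s)$$

$$
\begin{aligned}
X^s(\delta(W))&\ge \max_{i\in W,\,j\notin W}r^s_{ij} &&\forall s,\ \emptyset\ne W\subsetneq V, &&(1)\\
X^s_e&\le1 &&\forall s,\ e\in E, &&(2)\\
x^s&\in\{0,1\}^E &&\forall s.
\end{aligned}
$$

For two stages this is the model $(UD)$ of [11] with proportional costs. The relaxation replaces integrality by $x^s\ge0$. It can be solved in polynomial time, because (1) is separated by minimum cut computations.

**Theorem 1.** *Let $\lambda$ be odd, and let $x$ be a feasible solution of the relaxation of $(MUD)$ for an instance of level $\lambda$. A randomized polynomial-time algorithm computes a feasible solution with*

$$\mathbb E\,[c(E^s)]\le 16000\,c(x^s)\qquad\text{for every node } s.$$

*Hence, for such instances, the integrality gap and the expected approximation ratio are at most $16000$, for every scenario tree and all price factors.*

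### 2.2 Reduction to a tree

Consider a tree $T$ with a set of *links*. Each link has a nonnegative cost and *covers* the edges of a path of $T$. Sections 3 and 4 prove the following statement.

**Theorem 2.** *Let vectors $0=X^0\le X^1\le\cdots$, with one entry in $[0,1]$ per link, be revealed one at a time. Assume that the sequence is independent of the algorithm's random choices. A randomized online algorithm, running in polynomial time per step, maintains link sets $\emptyset=F^0\subseteq F^1\subseteq\cdots$ such that for every $t\geq1$:*

*(a) with probability one, $F^t$ covers every tree edge whose covering links have total $X^t$-value at least one;*

*(b) $\mathbb E\,[c(F^t\setminus F^{t-1})]\le 15744\;c(X^t-X^{t-1})$.*

The reduction uses a classical fact [3], whose short proof we include.

**Lemma 1.** *If $H$ is $\lambda$-edge-connected and $\lambda$ is odd, then no two cuts of $H$ with exactly $\lambda$ edges cross.*

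*Proof.* Suppose that the shores $A$ and $B$ of two such cuts cross. By submodularity and posimodularity, $A\cap B$ and $A\setminus B$ also define cuts with $\lambda$ edges. If $h$ edges join these two sets, then $\lambda=|\delta_H(A)|=2\lambda-2h$, which is even. □

*Proof of Theorem 1.* We may assume that some requirement matrix is nonzero. Let $z$ be the optimum of the cut relaxation for a $\lambda$-edge-connected spanning subgraph of $G$. Jain's algorithm [10] finds such a subgraph $H$ with $c(H)\le2z$.

If $z=0$, buy $H$ at the root. Otherwise draw $\theta$ uniformly from $(0,z]$. On every path of the scenario tree, buy $H$ at the first node $s$ with $c(X^s)\ge\theta$. A given node $s$ buys $H$ with probability at most $c(x^s)/z$, so its expected cost is at most $2c(x^s)$. If $\mathbf r^s\ne0$, then $c(X^s)\ge z$, and $H$ has been bought on the path to $s$.

Fix a vertex. By Lemma 1, the shores of the $\lambda$-cuts of $H$ that avoid this vertex form a laminar family, which can be computed in polynomial time. Represent the family by a tree $T$ with one edge per member. Each edge of $E\setminus H$ crosses exactly the cuts on one path of $T$, and we regard it as a link covering that path.

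Run the algorithm of Theorem 2 down the scenario tree. At node $s$, continue from the state of the parent, present $X^s$ restricted to $E\setminus H$, and buy the new links. The expected cost at $s$ is at most $(2+15744)\,c(x^s)$.

It remains to check feasibility at a node with $\mathbf r^s\ne0$. A cut that $H$ does not satisfy has exactly $\lambda$ edges of $H$ and requirement $\lambda+1$. By (1) and (2), the links crossing it have total $X^s$-value at least one. So one of them has been bought. Menger's theorem completes the proof. □

## 3 Decomposition

We now prepare the proof of Theorem 2. Links of cost zero are bought in the first step and then ignored. Scale the other costs so that the smallest is one. A link has *class* $j\ge0$ if its cost lies in $(16^{j-1},16^j]$.

Root $T$, and split the path of each link at its highest vertex into at most two vertical paths, called *uplinks*. An uplink inherits the cost and class of its link, and buying it means buying the link. From now on, "edge" means an edge of $T$, and paths are sets of edges.

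### 3.1 Clusters

For each class $j$ we partition the edges into *clusters*. Each cluster $C$ has a highest edge $\operatorname{top}(C)$, and it contains the path from each of its edges up to $\operatorname{top}(C)$. The clusters of class $-1$ are the single edges.

The clusters of class $j$ are formed from those of class $j-1$, from the root downwards. Take a highest unassigned cluster of class $j-1$, and let $r$ be its top. Merge it with every cluster $D$ of class $j-1$ below $r$ for which some uplink of class at most $j$ contains both $\operatorname{top}(D)$ and $r$. Repeat until all clusters are assigned.

If $D$ is merged, so is every cluster met by the path from $\operatorname{top}(D)$ to $r$, because the same uplink contains its top. The result is therefore again a cluster. We treat clusters of different classes as different objects, even if they have the same edges. They form a hierarchy in which each cluster below the largest class has a *parent* of the next class.

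**Lemma 2.** *(a) An uplink of class at most $j$ meets at most two clusters of class $j$.*

*(b) Let a cluster $C$ of class $j$ meet an uplink of class at most $j$. For every $e\in C$, the path from $e$ to $\operatorname{top}(C)$ can be covered at cost at most $2\cdot16^j$.*

*Proof.* (a) Suppose the uplink contains the tops $r'$ and $r$ of two clusters of class $j$, with $r'$ below $r$. Then the cluster of class $j-1$ with top $r'$ would have been merged into the cluster of $r$. So the uplink contains at most one top, and it meets at most two clusters.

(b) We use induction on $j$. By construction, a cluster with more than one edge always meets an uplink of at most its own class. Let $D$ be the child of $C$ that contains $e$.

If $D$ has more than one edge, induction covers the path from $e$ to $\operatorname{top}(D)$ at cost at most $2\cdot16^{j-1}$. If $C$ has several children, one uplink of class at most $j$ covers the path from $\operatorname{top}(D)$ to $\operatorname{top}(C)$. These two purchases suffice unless $C=\{e\}$, in which case the uplink in the hypothesis covers $e$. The total cost is at most $16^j+2\cdot16^{j-1}\le2\cdot16^j$. □

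### 3.2 Items

Let an uplink of class $j$ meet a cluster $C$ of class $j$. Extend their intersection upwards to $\operatorname{top}(C)$. We call the resulting path $a$ an *item*. It has class $j$, cluster $C(a)=C$, and *value* $v(a)=16^j$. By Lemma 2, it can be bought at cost at most $2v(a)$. Each link gives at most four items, and together they contain its path.

Since the clusters are nested, items have the following property.

> **(A)** If items $a$ and $b$ share an edge and the class of $b$ is at least that of $a$, then $b$ contains all edges of $a$ above that edge.

Fix a positive integer $N$. In Section 4, items arrive one at a time in a fixed sequence, and repeated copies count as different items. We must cover every edge that lies in at least $N$ arrived items. The arrival of an item $b$ will cost $O(v(b)/N)$ in expectation.

## 4 Rounding the items

Each arrival is followed by a *thinning* step and then a *completion* step. All random choices are independent. Thinning never looks at the purchases or the random choices of completion.

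### 4.1 Thinning

A cluster of class $j$ has the *threshold* $\tau_j=N\cdot16^j$. When an item $b$ arrives, we do the following.

**Step 1: Sampling.** Buy $b$ with probability $1/N$.

**Step 2: Issuing.** If $b$ is among the first $N$ items with cluster $C(b)$, then $C(b)$ *issues* a token and sends it to its parent. The token has value $v(b)$, and its *anchor* is the lowest edge of $b$.

**Step 3: Forwarding.** Let a cluster $C$ of class $j$ receive a token of value $v$. If the tokens that $C$ has passed so far have total value less than $\tau_j$, then $C$ *passes* the token to its parent. Otherwise $C$ *keeps* it and makes two independent trials:

- **(3.1)** With probability $16v/\tau_j$, buy the path from the anchor of this token to $\operatorname{top}(C)$.
- **(3.2)** With probability $16v/\tau_j$, choose one of the tokens that $C$ has passed, with probability proportional to its value. Buy the path from its anchor to $\operatorname{top}(C)$.

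Tokens sent beyond the largest class are dropped. The probabilities are at most $1/N$, because $v\le16^{j-1}$. The movement of tokens is deterministic, and a cluster passes no further token after it has kept one.

The token of $b$ is kept at most once, and this happens during the arrival of $b$. By Lemma 2(b), the expected cost of thinning at this arrival is at most

$$\frac{2v(b)}N+2\cdot\frac{16v(b)}{\tau_j}\cdot2\cdot16^j=\frac{66\,v(b)}N.\tag{3}$$

Let $p(C)$ be the total value passed by a cluster $C$ of class $j$ so far. Let $\operatorname{out}(C)$ be the total value that it has passed or issued. Then

$$p(C)\le2\tau_j,\qquad \operatorname{out}(C)\le3\tau_j.\tag{4}$$

Let $\pi$ be a vertical path in $C$ that ends at $\operatorname{top}(C)$. Consider an arrived item $a$ whose cluster is $C$ or a descendant of $C$. Call $a$ *exposed* for $(C,\pi)$ if some edge of $a\cap\pi$ is not covered by the thinning purchases of $C$, its descendants, and their items.

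**Lemma 3.** *At any fixed time, the items of class less than $j$ that are exposed for $(C,\pi)$ have expected total value at most $p(C)$. All exposed items together have expected total value at most $\operatorname{out}(C)$.*

*Proof.* First consider the $h$ items with cluster $C$. Each meets $\pi$ in an upper segment of $\pi$. Order them by decreasing length of this segment. The $i$-th item is exposed only if Step 1 bought none of the first $i$. The expected number of exposed items is thus at most

$$\sum_{i=1}^h(1-1/N)^i\le\min\{h,N\}.$$

Their expected value is at most the value issued by $C$. Hence the first assertion implies the second. We prove the first by induction on $j$. For $j=0$ there is nothing to show.

Write $\tau=\tau_j$ and $p=p(C)$, and let $k$ be the total value kept by $C$. Let $D_1,D_2,\dots$ be the children of $C$ met by $\pi$, from bottom to top. Of the tokens received from $D_g$, let $C$ have passed the value $p_g$ and kept the value $k_g$. By (4),

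$$p_g+k_g=\operatorname{out}(D_g)\le3\tau/16.\tag{5}$$

The path $\pi\cap D_g$ ends at $\operatorname{top}(D_g)$. By induction, the items exposed for $(D_g,\pi\cap D_g)$ have expected value at most $p_g+k_g$.

If $C$ buys a path from an anchor in some $D_f$ with $f<g$, this path covers all of $\pi\cap D_g$. Let $s_g$ be the probability that $C$ makes no such purchase. The trials of $C$ are independent of the random choices below $C$. So the expectation to be bounded is at most

$$\sum\nolimits_g(p_g+k_g)\,s_g.\tag{6}$$

If $k=0$, this sum is at most $p$. Assume now that $k>0$, so that $p\ge\tau$. Put $K_g=\sum_{f<g}k_f$ and $P_g=\sum_{f<g}p_f$. Trials (3.1) and (3.2) give, respectively,

$$s_g\le\exp(-16K_g/\tau),\qquad s_g\le\exp\!\big(-16\,(k/\tau)(P_g/p)\big).\tag{7}$$

*Kept tokens.* Let $\phi(y)=e^{-16y/\tau}$. Since $\phi$ decreases from one,

$$\sum_gk_g\phi(K_g)\le\sum_gk_g\phi(K_{g+1})+\max_gk_g\le\int_0^\infty\phi(y)\,dy+\frac{3\tau}{16}=\frac\tau4.$$

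Therefore $\sum_gk_gs_g\le\min\{k,\tau/4\}$.

*Passed tokens.* By (5), the indices with $P_g<p/4$ account for passed value at most $p/4+3\tau/16\le p/2$. For all other indices, (7) gives $s_g\le e^{-4k/\tau}$. We have $\sum_gp_g\le p$, and $1-e^{-y}\ge\frac12\min\{y,1\}$ for $y\geq 0$. Hence

$$\sum_gp_gs_g\le p-\frac p2\big(1-e^{-4k/\tau}\big)\le p-\min\{k,\tau/4\}.$$

Adding the two estimates shows that (6) is at most $p$. □

### 4.2 Completion

Order the arrived items by decreasing class, and within a class by arrival time. For an edge $e$ of an item $a$, let $n(a,e)$ be the current number of items that precede $a$ and contain $e$. By (A), $n(a,e)$ does not decrease as $e$ moves upwards along $a$.

Each item $a$ draws a uniform number $U_a\in(0,1)$ when it arrives. Define

$$q(i)=\begin{cases}3/(N-i),& i<N-3,\\ 1,& i\ge N-3.\end{cases}$$

We say that $a$ *fires at* $e\in a$ if $U_a\le q(n(a,e))$.

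**Step 4: Completion.** Scan all arrived items in order. Buy an item if it fires at an edge that no purchase has covered yet.

After this step, no item fires at an uncovered edge. If an edge lies in at least $N$ items, the $N$-th of them fires there with certainty. So all such edges are covered.

The firing probability becomes large as $n(a,e)$ approaches $N$. The next lemma shows that an item rarely has an uncovered edge in this range, however long the item is. At a fixed time, let $u(a)$ be the minimum of $N-n(a,e)$ over the edges $e\in a$ at which no item preceding $a$ fires. Put $u(a)=N$ if there is no such edge. This quantity depends only on the numbers $U_{a'}$ of the items preceding $a$.

**Lemma 4.** *We have $u(a)\ge1$, $\ \mathbb E[1/u(a)]\le3/(2N)$, and $\mathbb E[1/u(a)^2]\le3/N^2$.*

*Proof.* Fix $i\in\{1,\dots,N\}$. If no edge of $a$ has $n(a,e)\ge i$, then $u(a)>N-i$. Otherwise let $e^*$ be the lowest such edge.

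Suppose that an item $a'$ preceding $a$ fires at $e^*$. By (A), it contains all higher edges of $a$. It also fires at all of them, because $n(a',\cdot)$ does not decrease upwards. Hence $u(a)\le N-i$ implies that no preceding item fires at $e^*$.

The first $i$ items through $e^*$ precede $a$. They fire there independently, with probabilities $q(0),\dots,q(i-1)$. Since $\max\{0,1-3/y\}\le(1-1/y)^3$ for $y\ge1$,

$$\Pr[u(a)\le N-i]\le\prod_{h=0}^{i-1}\Big(1-\frac1{N-h}\Big)^3=\Big(\frac{N-i}N\Big)^3.$$

Thus $u(a)\geq1$ almost surely, and $u(a)$ stochastically dominates $NY^{1/3}$ for a uniform $Y\in(0,1)$. The bounds follow from $\mathbb E[Y^{-1/3}]=3/2$ and $\mathbb E[Y^{-2/3}]=3$. □

**Lemma 5.** *The completion step after the arrival of an item $b$ has expected cost at most $57\,v(b)/N$.*

*Proof.* Let $j$ be the class of $b$. The arrival changes no count $n(a,e)$ for an item $a$ preceding $b$, so the scan buys none of these items.

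If the scan buys $b$, then $b$ fires at an edge at which no preceding item fires. This requires $U_b\le3/u(b)$. Since $U_b$ and $u(b)$ are independent, Lemma 4 bounds the probability by $9/(2N)$. The expected cost is at most $9v(b)/N$.

Every item $a$ after $b$ in the order has class less than $j$. Suppose that the scan buys $a$ because it fires at an uncovered edge $e$. This edge was also uncovered before $b$ arrived, and $a$ did not fire there at that time. So $e\in a\cap b$, and the arrival has increased $n(a,e)$ by one.

To estimate the probability of this event, consider an auxiliary run with the same random choices in which Step 4 never buys $a$. The item is still included in all counts. This run does not depend on $U_a$, and it agrees with the real run until Step 4 first buys $a$.

Just before $b$ arrives, let $\hat e$ be the highest edge of $a\cap b$ that is uncovered in the auxiliary run, if there is one. Put $i=n(a,\hat e)$ at that time. In the event under consideration, the two runs agree up to this time, so $\hat e$ exists and is not below $e$. The item $a$ did not fire at $\hat e$, and its counts do not decrease upwards. Therefore

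$$q(i)<U_a\le q(i+1).\tag{8}$$

No item preceding $a$ fires at $\hat e$, since this edge is uncovered in the auxiliary run. Hence $N-i\ge u(a)$, where $u(a)$ is taken before the arrival of $b$. A direct calculation gives $q(i+1)-q(i)\le4/(N-i)^2$ for $i<N$. Given all random choices other than $U_a$, the probability of (8) is therefore at most $4/u(a)^2$.

Moreover, $\hat e$ exists only if $a$ is exposed for $(C(b),b)$ before the arrival. Exposure depends only on the random choices of thinning, whereas $u(a)$ depends only on those of completion. By independence and Lemma 4,

$$\Pr[\text{the scan buys }a]\le\frac{12}{N^2}\,\Pr[a\text{ is exposed for }(C(b),b)].$$

Multiply by the cost bound $2v(a)$ and sum over all items $a$ of class less than $j$. By Lemma 3 and (4), the sum is at most

$$\frac{24}{N^2}\cdot2\tau_j=\frac{48\,v(b)}N.$$

Together with the cost of $b$, this proves the lemma. □

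### 4.3 Proof of Theorem 2

Let $N$ be the number of links of positive cost; if $N=0$, there is nothing to prove. Draw $\xi$ uniformly from $[0,1)$. By the end of step $t$, release

$$\lfloor2NX^t_\ell+\xi\rfloor$$

copies of each such link $\ell$. For each new copy, feed its at most four items to Steps 1–4, in a fixed order.

Suppose an edge is covered fractionally to extent at least one and lies on no link of cost zero. Then it lies in at least $2N-N=N$ items, and completion covers it. This proves (a).

Given $\xi$, the sequence of items is fixed. By (3) and Lemma 5, the arrival of an item $b$ costs at most $123\,v(b)/N$ in expectation. The items of $\ell$ have value less than $16c_\ell$. The expected number of copies of $\ell$ released in step $t$ is $2N(X^t_\ell-X^{t-1}_\ell)$. The expected cost of the step is therefore at most

$$2\cdot4\cdot16\cdot123\cdot c(X^t-X^{t-1})=15744\;c(X^t-X^{t-1}).$$

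This proves (b). At most $8N^2$ items are ever released. The number of classes is polynomial in the encoding length of the costs. Hence each step takes polynomial time. □

## 5 Optional vertices

The experiments in [11] also contain vertices with requirement zero. For these instances we combine Theorem 2 with the idea of Gupta, Krishnaswamy, and Ravi [7] of buying fundamental cycles of a random spanning tree.

For an edge $e$ of $G$, let $d_T(e)$ be the cost of the path in $T$ between its ends. By Abraham and Neiman [1], one can sample in polynomial time a spanning tree $T$ of a connected graph such that $\mathbb E[d_T(e)]\le\rho\,c_e$ for every $e$, where $\rho=O(\log n\log\log n)$. Components of zero-cost edges are contracted before sampling and then spanned by zero-cost trees.

**Theorem 3.** *Let all requirements lie in $\{0,1,2\}$. Every feasible solution $x$ of the relaxation of $(MUD)$ can be rounded in randomized polynomial time to a feasible solution with $\mathbb E[c(E^s)]=O(\log n\log\log n)\,c(x^s)$ for every node $s$.*

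*Proof.* Treat each component of $G$ separately, and sample $T$ as above. For $f\in T$, let $Y_f^s$ be the $X^s$-value of the fundamental cut of $f$. Draw $\theta$ uniformly from $(0,1]$, and buy $f$ as soon as $Y_f^s\ge\theta$. Given $T$, the expected cost at $s$ is at most $\sum_ed_T(e)x^s_e$.

In addition, apply Theorem 2 to $T$. Each edge $e\notin T$ is a link of cost $c_e+d_T(e)$, and buying this link means buying its fundamental cycle. Averaging over $T$, the total expected cost at $s$ is $O(\rho)\,c(x^s)$.

If $r^s_{ij}\ge1$, every edge $f$ on the tree path from $i$ to $j$ has $Y^s_f\ge1$, so this path has been bought. If $r^s_{ij}=2$, then by (1) and (2) the links covering $f$ have total value at least one. Each edge of the path thus lies on a bought cycle, and no single edge separates $i$ from $j$. □

*Scope of the results.* The theorems assume proportional prices. If the price of each edge at node $s$ only lies between $\sigma_sc_e$ and $\Gamma\sigma_sc_e$, the approximation ratios grow by a factor of at most $\Gamma$.

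We have not obtained a constant for even $\lambda$, where minimum cuts may cross and Lemma 1 fails. Nor have we obtained one for optional vertices, or for requirements that range over more than two consecutive values. The paper contains no computational study.

## References

[1] I. Abraham and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. *SIAM Journal on Computing*, 48(2):227–248, 2019.

[2] J. Byrka and A. Srinivasan. Approximation algorithms for stochastic and risk-averse optimization. *SIAM Journal on Discrete Mathematics*, 32(1):44–63, 2018.

[3] E. A. Dinitz, A. V. Karzanov, and M. V. Lomonosov. On the structure of a family of minimal weighted cuts in a graph. In *Studies in Discrete Optimization*, pages 290–306. Nauka, 1976.

[4] G. N. Frederickson and J. JáJá. Approximation algorithms for several graph augmentation problems. *SIAM Journal on Computing*, 10(2):270–283, 1981.

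[5] M. Garg, F. Hommelsheim, and A. Lindermayr. Optimal online weighted connectivity augmentation. arXiv:2610.42046, 2026.

[6] M. Grötschel, C. L. Monma, and M. Stoer. Computational results with a cutting plane algorithm for designing communication networks with low-connectivity constraints. *Operations Research*, 40(2):309–330, 1992.

[7] A. Gupta, R. Krishnaswamy, and R. Ravi. Online and stochastic survivable network design. *SIAM Journal on Computing*, 41(6):1649–1672, 2012.

[8] A. Gupta, M. Pál, R. Ravi, and A. Sinha. What about Wednesday? Approximation algorithms for multistage stochastic optimization. In *APPROX*, pages 86–98, 2005.

[9] D. Hathcock, A. Subramanian, S. W. Umboh, and M. Zlatin. Weighted and unweighted online connectivity augmentation via geometric hitting set. arXiv:2611.08570, 2026.

[10] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.

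[11] I. Ljubić, P. Mutzel, and B. Zey. Stochastic survivable network design problems. *Electronic Notes in Discrete Mathematics*, 41:245–252, 2013.

[12] A. Meyerson. The parking permit problem. In *FOCS*, pages 274–284, 2005.

[13] J. Naor, S. W. Umboh, and D. P. Williamson. Tight bounds for online weighted tree augmentation. *Algorithmica*, 84(2):304–324, 2022.

[14] C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing*, 41(4):975–1004, 2012.
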